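# Smallest Characteristic Sets for Bounded Unions of Tree Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many examples force a union of $k$ tree pattern languages to contain a given one. We answer this for every finite alphabet and every pattern, up to a factor polynomial in $k$, and we also find the growth rate of the least total size of the examples. The main tools are an exchange argument on trees and a branching process.

## 1 Introduction

We study the amount of positive data needed to learn bounded unions of tree pattern languages. In [9], Kameda, Tokunaga and Yamamoto built learning procedures for bounded unions from *characteristic sets* in the sense of Kobayashi [11]. Their procedure for unions of $k$ tree pattern languages rests on the following fact [9, Lemma 5.8(1)]: if the alphabet has at least $k$ symbols of positive rank, then every tree pattern language has a characteristic set of at most $k+1$ elements. For a fixed alphabet, this covers only finitely many $k$. Our question is what replaces the number $k+1$ for all other $k$.

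Let the alphabet $\Sigma$ have $s$ symbols and let the pattern have $n$ variables. We show that, once the above assumption fails, the answer is

$$\log (n+1)\cdot\min_{z\ge 1}\ z^{n}\Big(\sum_{\sigma\in\Sigma}z^{rank(\sigma)-1}\Big)^{k/(s-1)}$$

up to a factor $O(k^2)$ in either direction. In particular, the assumption of [9] is exactly the condition for a bound independent of the pattern. If we count nodes instead of examples, the growth rate in $k$ changes precisely when the average rank exceeds one. The lower bounds apply to the characteristic samples of every learner.

In [3], Arimura et al. studied these unions through compactness, which holds for $k<s$. In [2], subset queries are replaced by membership queries under a condition on the alphabet. In [13], Ng and Shinohara bounded the size of the trees needed in a characteristic set. We know of no earlier determination of the least cardinality or total size when $k$ is large.

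Our scheme of proof, a random choice from above and a recursion from below, is the classical one for $k$-independent families; see Kleitman and Spencer [10]. The exponent $k/(s-1)$ is familiar from the theorem of Alon and Füredi [1] on finite grids, in the form used to count graph colorings in [4, Theorem 12]. For trees, a repeated variable compares subtrees of unbounded size, and the subtrees compared by different patterns may be nested. Lemma 3.2 deals with this difficulty.

The paper is organized as follows. In §2, we fix notation. In §3, we state the theorems and prove the upper bounds. The lower bounds are proved in §4. In §5, we apply the results to learning and give examples.

## 2 Preliminaries

### 2.1 Tree Patterns and Characteristic Sets

Let $\Sigma$ be a finite ranked alphabet. As in [9], we assume that the set $\Sigma_0$ of constants and the set $\Sigma_+$ of symbols of positive rank are nonempty. We put

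$$s=\sharp\Sigma,\qquad r=\max_{\sigma} rank(\sigma),\qquad R=\sum_{\sigma} rank(\sigma).$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\Sigma$.

A *tree pattern* is a term over $\Sigma$ and variables, and a *tree* is a term without variables. We write $|p|$ for the number of nodes of $p$, and $p\preceq q$ if $p$ is a substitution instance of $q$. The set of trees $t\preceq p$ is denoted by $L(p)$. A nonempty finite set $S$ of trees has a computable least common anti-instance $lca(S)$.

The class $\cup^{\le k}\mathcal{TPL}$ consists of the unions of at most $k$ languages $L(p)$. A *characteristic set* of $L$ is a finite set $F\subset L$ such that every member of the class containing $F$ contains $L$.

### 2.2 Forests and Test Sets

An *$n$-forest* is an $n$-tuple of trees. An *$n$-pattern* is an $n$-tuple of tree patterns, which may share variables. The notation $|\cdot|$, $\preceq$ and $L(\cdot)$ extends to tuples. Nodes are identified with their positions, and roots have depth $0$. We order positions by depth and then lexicographically. The label of $t$ at $u$ is $t(u)$, and the subtree at $u$ is $t/u$.

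A *$k$-system* is a list $Q$ of at most $k$ $n$-patterns. It *covers* the forests in $\bigcup_{q\in Q}L(q)$, and it is *incomplete* if some $n$-forest is uncovered. A *$k$-test set* is a finite set of $n$-forests that is covered by no incomplete $k$-system. Let $c(n,k)$ be the least cardinality of a $k$-test set. The empty system is incomplete, so $c(n,k)\ge1$ for all $n,k\ge0$.

Let $p$ be a tree pattern with distinct variables $x_1,\dots,x_n$. We write $p[t]$ for the result of substituting the components of $t$ for these variables.

**Lemma 2.1.** *For $n,k\ge1$, the bijection $t\mapsto p[t]$ from $n$-forests to $L(p)$ maps the $k$-test sets onto the characteristic sets of $L(p)$ in $\cup^{\le k}\mathcal{TPL}$.*

*Proof.* By unification, $L(p)\cap L(p')$ is either empty or of the form $L(p\theta)$. In the latter case its preimage is the language of the $n$-pattern $(x_1\theta,\dots,x_n\theta)$. Conversely, for an $n$-pattern $q$, the image of $L(q)$ is $L(p[q])$. □

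An incomplete system is *saturated* if no member can be replaced by a strictly more general pattern while keeping the system incomplete. A pattern has finitely many generalizations up to renaming, so every incomplete system can be generalized to a saturated one. Hence it suffices to consider saturated systems in the definition of a test set.

## 3 Main Result

Let $n,k\ge1$, $\kappa=k/(s-1)$ and $m=\lfloor\kappa\rfloor$. We define

$$\gamma(z)=\sum_{\sigma\in\Sigma}z^{rank(\sigma)-1},\qquad \Phi=\min_{z\ge1}z^n\gamma(z)^{\kappa},\qquad \Psi=\Phi\cdot\max(1,R/s)^{\kappa}.$$

Each $z\ge1$ gives a probability distribution on $\Sigma$ and a mean,

$$\pi_z(\sigma)=\frac{z^{rank(\sigma)-1}}{\gamma(z)},\qquad \mu(z)=\sum_\sigma\pi_z(\sigma)\,(rank(\sigma)-1).$$

Let $\lambda>0$. Since $\gamma\ge1$ on $[1,\infty)$, the function $z^n\gamma(z)^\lambda$ attains its minimum there. The derivative of its logarithm with respect to $\log z$ is $n+\lambda\mu(z)$. At a minimum point we therefore have

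$$1\le\gamma(z)\le s,\qquad \lambda\mu(z)\ge-n,\qquad \lambda\mu(z)=-n\ \text{ if } z>1, \tag{1}$$

where $\gamma(z)\le s$ follows by comparison with $z=1$. Moreover, $\mu$ is increasing and $\mu(1)=R/s-1$. Thus $\Phi=s^\kappa$ whenever $n\ge\kappa(1-R/s)$. In particular, $\Psi=R^\kappa$ if $R\ge s$.

We generate examples by a truncated branching process with weights of the Boltzmann type [5]. Fix $a\in\Sigma_0$, a symbol $f$ of rank $r$, and a point $z$ attaining $\Phi$.

**Procedure 1:** Generation of a random forest;
**Input:** $n$ and $k$;
**Output:** an $n$-forest;
**begin**
1. let $P$ be an $n$-tuple of distinct variables;
2. **while** $P$ has a variable of depth at most $m$ **do** draw $\sigma$ from $\pi_z$ and replace the first variable of $P$ by $\sigma$ applied to distinct new variables;
3. let $y_1,\dots,y_\nu$ be the variables of $P$;
4. **if** $r=1$ **then** put $y_j\theta=f^{j(m+2)}(a)$ for each $j$;
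5. **else** put $h=m+2+\lceil\log_2(nr^{m+1})\rceil$ and let the $y_j\theta$ be distinct trees, each consisting of a downward path of $h$ nodes labeled $f$, with all other nodes labeled $a$;
6. **return** $P\theta$;

**end.**

Step 5 is possible because there are $r^{h-1}\ge nr^{m+1}\ge\nu$ such trees. Our theorems are as follows.

**Theorem 3.1.** *Let $p$ have $n\ge1$ variables. The least cardinality $c(n,k)$ of a characteristic set of $L(p)$ in $\cup^{\le k}\mathcal{TPL}$ is $k+1$ if $k\le\sharp\Sigma_+$. If $k>\sharp\Sigma_+$, then*

$$\Omega\big(k^{-2}\,\Phi\log(n+1)\big)\ \le\ c(n,k)\ \le\ O\big(k\,\Phi\log(n+k)\big).$$

*The factor $k^{-2}$ can be omitted when $n\ge2k$.*

**Theorem 3.2.** *For every such $p$ and every $k\ge1$, the least total number $W(p,k)$ of nodes in a characteristic set of $L(p)$ satisfies*

$$\Omega\big(k^{-3/2}\,\Psi\big)\ \le\ W(p,k)\ \le\ O\big(k^4|p|^4\,\Psi\big).$$

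*A single characteristic set meets the two $O$-bounds simultaneously.*

The case $k\le\sharp\Sigma_+$ of Theorem 3.1 is known. The upper bound is [9, Lemma 5.8(1)], and $k$ trees never suffice, since they form a finite member of the class. We prepare four lemmas for the remaining upper bounds.

**Lemma 3.1.** *Let $Q$ be saturated and let $t$ be uncovered. Each $q\in Q$ has one of the following forms.*

(I) *There are a node $u$ of $t$ and a symbol $\sigma\ne t(u)$ such that the symbol nodes of $q$ are $u$, labeled $\sigma$, and the proper ancestors of $u$, labeled as in $t$. No variable is repeated.*

(II) *There are nodes $u_1,u_2$ of $t$ with $t/u_1\ne t/u_2$ that carry the same variable in $q$. The symbol nodes of $q$ are the proper ancestors of $u_1$ and of $u_2$, labeled as in $t$. There is no other repetition of variables.*

*Proof.* Suppose that some symbol node of $q$ is not a node of $t$ with the same label. A topmost such node $u$ is a node of $t$ with a different label, so $q$ has a generalization of form (I). Otherwise all nodes of $q$ are nodes of $t$. Since $t\notin L(q)$, two occurrences of some variable correspond to different subtrees of $t$, so $q$ has a generalization of form (II). In both cases the generalization misses $t$. By saturation, it is a renaming of $q$. □

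A *change* of $t$ is a pair $(u,\sigma)$, where $u$ is a node of $t$ and $\sigma\ne t(u)$. It is *blocked* if no uncovered forest both agrees with $t$ at all nodes of $t$ before $u$ and has the label $\sigma$ at $u$.

**Lemma 3.2.** *Let $Q$ be a saturated $k$-system. An uncovered forest $t$ has at most $k$ blocked changes.*

*Proof.* The *type* of a change $(u,\sigma)$ is the set $\{t(u),\sigma\}$. We also assign *ends* and a type to each member of $Q$. A member of form (I) has the end $u$ and the type $\{t(u),\sigma\}$. For a member of form (II), fix a common position $w$ of $t/u_1$ and $t/u_2$ at which their labels differ. Its ends are $u_1w,u_2w$, and its type is $\{t(u_1w),t(u_2w)\}$. We show that each type has at most as many blocked changes as members of $Q$.

*Case 1: the type contains a symbol of positive rank.* Let $(u,\sigma)$ be a blocked change of this type. Take a tree $g$ with root $\sigma$, such that $|g|>|t|$ if $\sigma\in\Sigma_+$. Let $t'$ be obtained from $t$ by replacing $t/u$ by $g$. Since the change is blocked, $t'\in L(q)$ for some $q\in Q$. It suffices to show that $q$ has the same type and determines $(u,\sigma)$.

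Suppose that $q$ has form (I), with end $v$. Then $u$ is not a proper ancestor of $v$, because $q$ agrees with $t$ at those nodes. As $t'(v)\ne t(v)$, we get $u=v$ and $\sigma=q(v)$.

Suppose that $q$ has form (II). Again $u$ is not a proper ancestor of $u_1$ or $u_2$. Since $t'/u_1=t'/u_2$ and $t/u_1\ne t/u_2$, we may assume that $u=u_1w$ for some $w$. Neither of $u_1,u_2$ is an ancestor of the other. Hence $t/u_2=t'/u_2$ is obtained from $t/u_1$ by putting $g$ at $w$. So $g$ is a subtree of $t$, which forces $\sigma\in\Sigma_0$ and therefore $t(u)\in\Sigma_+$.

It follows that $w$ is the only common position at which $t/u_1$ and $t/u_2$ have different labels. Thus the ends of $q$ are $u$ and $u_2w$. Here $u$ is the end that is not a leaf of $t$, and $\sigma$ is the label of the other end, as required.

*Case 2: the type consists of two constants $b,b'$.* We use Kempe's exchange of two colors. Form a multigraph whose vertices are the $l$ leaves of $t$ labeled $b$ or $b'$, together with an extra vertex $*$. Each of the $e$ members of $Q$ of this type gives an edge. It joins the end to $*$ in form (I), and the two ends in form (II). At least $l-e$ components do not contain $*$.

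Exchange $b$ and $b'$ on one such component, and call the result $t'$. It has the same nodes as $t$. If a member of form (I) covered $t'$, its end would lie in the component and its type would be $\{b,b'\}$. The component would then contain $*$. If a member of form (II) covered $t'$, its ends would have equal labels in $t'$. Its type would then be $\{b,b'\}$ and exactly one of its ends would lie in the component, although they are adjacent. Hence $t'$ is uncovered.

So the change of type $\{b,b'\}$ at the first node of each such component is not blocked. There are $l$ changes of this type, and at most $e$ of them are blocked. □

**Lemma 3.3.** *All symbol nodes in a saturated $k$-system have depth at most $m$. Up to renaming, there are at most $(n+rk+s)^{4k}$ such systems.*

*Proof.* Fix an uncovered forest $t$. Let $K$ be the set of proper ancestors of the nodes $u,u_1,u_2$ in Lemma 3.1, taken over all members of $Q$. Let $v\in K$ come from a member $q$. Replacing $q/u$, respectively $q/u_1$, by a new variable gives a strictly more general pattern that still has the label $t(v)$ at $v$. By saturation, this pattern covers every forest left uncovered by $Q$. Hence all $s-1$ changes at $v$ are blocked. Lemma 3.2 gives $\sharp K\le m$, and the first statement follows.

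Put $M=n+rm$. The labeled set $K$ is built in at most $m$ steps, each choosing one of at most $M$ positions and one symbol. Given $K$, a member of $Q$ is specified by one of at most $M$ positions and a symbol, or by two such positions. The number of systems is therefore at most

$$(Ms+1)^m(Ms+M^2+1)^k\le(M+s)^{4k}.\qquad\square$$

**Lemma 3.4.** *Let $Q$ be a saturated $k$-system. The output of Procedure 1 is uncovered with probability at least $1/\Phi$.*

*Proof.* The possible values of $P$ during step 2 form a finite decision tree, in which each nonfinal value has $s$ successors. Call a value *live* if it has an uncovered instance. For a live $P$, let $\nu(P)$ be its number of variables. Let $\beta(P)$ be the total number of successors that are not live, summed over the values strictly preceding $P$ on its branch.

Let $t$ be an uncovered instance of $P$. If a preceding value has its first variable at $u$, then its symbol nodes are exactly the nodes of $t$ before $u$. Its successors that are not live therefore correspond to blocked changes of $t$ at $u$. By Lemma 3.2, $\beta(P)\le k$. Write $\gamma=\gamma(z)$.

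*Claim.* Starting from a live $P$, step 2 ends at a live value with probability at least

$$\varphi(P)=z^{-\nu(P)}\gamma^{-(k-\beta(P))/(s-1)}.$$

For a final $P$ this holds because $\varphi(P)\le1$. Otherwise, suppose that exactly $j$ successors are not live, so that $j\le s-1$. By backward induction, a live successor with symbol $\sigma$ contributes at least

$$\pi_z(\sigma)\,z^{1-rank(\sigma)}\,\gamma^{j/(s-1)}\varphi(P)=\gamma^{j/(s-1)-1}\varphi(P).$$

There are $s-j$ live successors, and

$$\gamma^{1-j/(s-1)}\le s^{1-j/(s-1)}\le s-j.$$

The first inequality follows from (1). The second follows from convexity in $j$, with equality at $j=0$ and $j=s-1$. This proves the claim.

The initial value has $\varphi=1/\Phi$. It remains to show that $P\theta$ is uncovered when the final $P$ is live. This is the usual argument with a generic instance (cf. [12]).

We have $y_j\theta\ne g\theta$ for every subpattern $g\neq y_j$ of $P$. This is clear if $g$ is a variable. If $g$ has no variables, its height is at most $m$, which is too small. In the remaining case, the height of $g\theta$ is not a multiple of $m+2$ when $r=1$, and it exceeds $h$ when $r\ge2$. By considering a topmost position at which two subpatterns differ, we see that $\theta$ is injective on the subpatterns of $P$.

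Suppose that $P\theta\in L(q)$ with $q\in Q$. By Lemma 3.3, all symbol nodes of $q$ occur in $P$ with the same labels. By injectivity, equal variables of $q$ correspond to equal subpatterns of $P$. Hence $P\preceq q$, and $P$ is not live. □

*Proof of the upper bounds in Theorems 3.1 and 3.2.* Run Procedure 1 independently

$$N=\big\lceil\Phi\,(4k\log(n+rk+s)+1)\big\rceil$$

times, where $\log$ is the natural logarithm. By Lemmas 3.3 and 3.4, the probability that some saturated $k$-system covers all outputs is at most

$$(n+rk+s)^{4k}\exp(-N/\Phi)\le\exp(-1).$$

Otherwise the outputs form a $k$-test set of at most $N=O(k\Phi\log(n+k))$ elements.

For $d\le m+1$, the expected number of nodes of $P$ at depth $d$ is $n(1+\mu(z))^d$. If $z>1$, then $\mu(z)<0$ by (1). If $z=1$, then $1+\mu(z)=R/s$. Also $|y_j\theta|=O(nk)$. Thus an output has expected size $O(n^2k^2\max(1,R/s)^\kappa)$.

Since $|p[t]|\le|p||t|$ and $n\le|p|$, the expected total size of the $N$ trees $p[t]$ is $O(k^4|p|^4\Psi)$. The total exceeds twice its expectation with probability at most $1/2$. As $\exp(-1)+1/2<1$, some outcome meets both bounds, and Lemma 2.1 applies. □

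*Remark 3.1.* Fix the choices in step 5. The set of all possible outputs of Procedure 1 is then a computable $k$-test set, independent of $z$. This recovers the known decidability of inclusion between finite unions of tree pattern languages [12].

## 4 Lower Bounds for Characteristic Sets

**Lemma 4.1.** *Let $n\ge1$.*

(1) *If $k\ge s-1$, then $c(n,k)\ge\sum_{\sigma}c(n-1+rank(\sigma),\,k-s+1)$.*

(2) *If $k>\sharp\Sigma_+$, then $c(n,k)\ge\log_s n$.*

(3) *The members of a $k$-test set have at least $R^m$ nodes in total.*

*Proof.* Let $S$ be a $k$-test set.

(1) Take the members of $S$ whose first tree has the root $\sigma$, and delete this root. We obtain a set $S_\sigma$ of $(n-1+rank(\sigma))$-forests. Suppose that an incomplete $(k-s+1)$-system covers $S_\sigma$. Restore the root in its members, and for each $\tau\ne\sigma$ add the pattern saying that the first root is $\tau$. The resulting $k$-system is incomplete and covers $S$, a contradiction. So each $S_\sigma$ is a $(k-s+1)$-test set.

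(2) If $s^{\sharp S}<n$, there are $i\ne j$ such that the components $t_i$ and $t_j$ have the same root label for every $t\in S$. Take the pattern saying that $t_i=t_j$ and, for each $\sigma\in\Sigma_+$, the pattern saying that $t_i$ has the root $\sigma$. These $\sharp\Sigma_++1\le k$ patterns cover $S$. They miss every forest with $t_i=a\ne t_j$, a contradiction.

(3) There are $R^m$ sequences $(f_1,i_1),\dots,(f_m,i_m)$ with $1\le i_j\le rank(f_j)$. Given one, let $u_0$ be the first root and put $u_j=u_{j-1}i_j$. For each $j$ and each $\sigma\ne f_j$, take the most general pattern with the labels $f_1,\dots,f_{j-1},\sigma$ at $u_0,\dots,u_{j-1}$. These $m(s-1)\le k$ patterns miss exactly the forests with $t(u_{j-1})=f_j$ for all $j$. Hence $S$ contains such a forest $t$. Then $u_m$ is a node of $t$, and the pair $(t,u_m)$ determines the sequence. □

For a word $\sigma_1\cdots\sigma_l$ over $\Sigma$, put $d_j=\sum_{i\le j}(rank(\sigma_i)-1)$. Call the word *admissible* if $n+d_j\ge1$ for $0\le j<l$. Iterating Lemma 4.1(1), we obtain for $l\le m$

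$$c(n,k)\ \ge\sum_{\sigma_1\cdots\sigma_l\ \text{admissible}}c\big(n+d_l,\ k-l(s-1)\big). \tag{2}$$

**Lemma 4.2.** *There are $\Omega(k^{-3/2}\Phi)$ admissible words of length $m$.*

*Proof.* The word $f^m$ is admissible and $\Phi\le s^{m+1}$. So we may assume that $m$ exceeds any given constant depending on $\Sigma$. In this proof, let $z\ge1$ minimize $z^n\gamma(z)^m$, and let $\Phi'$ be the minimum. By (1), $\Phi\le s\Phi'$.

Let $B$ be the number of words of length $m$ with $d_m\ge-n$. As in the cycle lemma [6], each of them has an admissible rotation. Indeed, let $j\in\{0,\dots,m\}$ be the first index minimizing $d_j$. A proper prefix of $\sigma_{j+1}\cdots\sigma_m\sigma_1\cdots\sigma_j$ has either the sum $d_i-d_j\ge0$ with $i\ge j$, or the sum $d_m+d_i-d_j>-n$ with $i<j$. Hence there are at least $B/m$ admissible words, and it suffices to prove $B=\Omega(\Phi'/\sqrt m)$.

Draw the letters independently from $\pi_z$. A word then has probability $z^{d_m+n}/\Phi'$. By (1), the mean $m\mu(z)$ of $d_m$ is at least $-n$, and it equals $-n$ unless $z=1$. Therefore, for every $D\ge0$,

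$$B\ \ge\ \Phi'\,z^{-D}\,\Pr\big(0\le d_m-m\mu(z)\le D\big). \tag{3}$$

Suppose that $r=1$ and $z>1$. Then $-d_m$ is binomial with the integer mean $n$, where $0<n<m$. By Stirling's formula it equals its mean with probability $\Omega(1/\sqrt m)$. We take $D=0$ in (3).

In all other cases $z\le s$. Indeed, if $z>1$ and $r\ge2$, then $\mu(z)<0$ gives $z^{r-1}<s/z$. Consequently $\pi_z(\sigma)\ge s^{-2}$ for all $\sigma$, and the variance $v$ of one summand of $d_m$ lies between two positive constants.

By the Berry–Esseen theorem [7, XVI.5], the distribution function of $(d_m-m\mu(z))/\sqrt{vm}$ differs from the standard normal one by at most $3r^3v^{-3/2}m^{-1/2}$. The normal density exceeds $1/5$ on $[0,1]$. So for $D\le\sqrt{vm}$ the probability in (3) is at least

$$\Big(\frac{D}{5\sqrt v}-\frac{6r^3}{v^{3/2}}\Big)\frac1{\sqrt m}.$$

Choose a constant $D$ for which the bracket is at least $1$. We may assume $D\le\sqrt{vm}$, since $m$ is large. As $z^{-D}\ge s^{-D}$, the lemma follows. □

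*Proof of the lower bounds in Theorems 3.1 and 3.2.* Inequality (2) with $l=m$ and Lemma 4.2 give

$$c(n,k)=\Omega(k^{-3/2}\Phi)\qquad\text{for all } n,k\ge1. \tag{4}$$

If $n<2k$, then $\log(n+1)=O(\sqrt k)$, so (4) gives the bound in Theorem 3.1.

Let $n\ge2k$ and $k>\sharp\Sigma_+$, and put $l=\max(m-2,0)$. All $s^l$ words of length $l$ are admissible and satisfy $n+d_l\ge n/2\ge2$. Moreover, $k-l(s-1)$ is either $k$ or at least $2(s-1)$, so it exceeds $\sharp\Sigma_+$. By (2) and Lemma 4.1(2),

$$c(n,k)\ge s^l\log_s(n/2)=\Omega(s^\kappa\log(n+1)).$$

Since $\Phi\le s^\kappa$, this completes the proof of Theorem 3.1.

If $R\le s$, then $\Psi=\Phi$, and the bound in Theorem 3.2 follows from (4). If $R>s$, then $\Psi=R^\kappa\le R^{m+1}$, and it follows from Lemma 4.1(3), since $|p[t]|\ge|t|$. □

**Corollary 4.1.** (1) *For fixed $k$, the number $c(n,k)$ is bounded in $n$ if and only if $k\le\sharp\Sigma_+$. Otherwise it has the order $\log n$.*

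(2) *For fixed $n\ge1$,*

$$\lim_{k\to\infty}c(n,k)^{(s-1)/k}=\inf_{z\ge1}\gamma(z).$$

*Proof.* Apply Theorem 3.1. For (2), note that $(\inf\gamma)^\kappa\le\Phi\le z^n\gamma(z)^\kappa$ for each $z\ge1$. □

## 5 Learning Bounded Unions from Few Examples

Let $M$ be an inference algorithm. Following de la Higuera [8], we call a nonempty finite set $F\subset L$ a *characteristic sample of $L$ for $M$* if $M$ outputs a hypothesis for $L$ on every finite sequence from $L$ that includes all of $F$. Such a sample may depend on $M$, and could for instance encode a hypothesis. We show that this freedom saves nothing over the following standard learner.

**Procedure 2:** Learning $\cup^{\le k}\mathcal{TPL}$;
**Input:** a positive presentation $t_1,t_2,\dots$;
**Output:** a sequence of tuples of at most $k$ tree patterns;
**begin** for $j=1,2,\dots$ do the following:
1. for each partition $S_1,\dots,S_l$ of $\{t_1,\dots,t_j\}$ with $l\le k$, form the candidate $L(lca(S_1))\cup\dots\cup L(lca(S_l))$;
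2. choose a candidate minimal under inclusion, using Remark 3.1;
3. repeat the previous hypothesis if it denotes this candidate, and otherwise output the patterns of the candidate;

**end.**

**Theorem 5.1.** (1) *Suppose that every member of $\cup^{\le k}\mathcal{TPL}$ has a characteristic sample for $M$. Then every characteristic sample of $L(p)$ for $M$ is a characteristic set. Hence it obeys the lower bounds of Theorems 3.1 and 3.2.*

(2) *If $F_i$ is a characteristic set of $L(p_i)$ for $i=1,\dots,l$, where $l\le k$, then $\bigcup_iF_i$ is a characteristic sample of $L=\bigcup_iL(p_i)$ for Procedure 2.*

*Proof.* (1) Let $F$ be the sample, and let $H\in\cup^{\le k}\mathcal{TPL}$ contain $F$. By unification, $H'=H\cap L(p)$ belongs to the class, so it has a characteristic sample $F'$. On a listing of $F\cup F'$, the output of $M$ denotes both $L(p)$ and $H'$. Hence $L(p)\subset H$.

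(2) Once all $F_i$ have appeared, every candidate contains $L$. Assigning each example to some $L(p_i)$ containing it gives a candidate contained in $L$. So every minimal candidate equals $L$. □

*Example 5.1.* Let $\Sigma=\{a,b,f,g\}$ with ranks $0,0,2,1$, as in [9, Example 5.1]. For $k=2$, three examples suffice for every pattern. For $k=3$, the class is still compact [9, Lemma 5.6(2)], but the number of examples needed has the order $\log n$.

Here $\gamma(z)=2/z+1+z$. For a fixed pattern with at least one variable, the least number of examples is therefore $(1+2\sqrt2)^{k/3}$ up to a polynomial factor. For $n\ge k/12$, it is $4^{k/3}\log(n+1)$ up to a factor polynomial in $k$.

*Example 5.2.* Let $\Sigma=\{a,f,g\}$ with ranks $0,2,2$, and let $p$ be a variable. Then $s=3$ and $R=4$. Up to polynomial factors, the least number of examples is $3^{k/2}$, while the least total size is $2^k$. So every characteristic set of nearly least cardinality contains an exponentially large tree, although the target pattern has a single node.

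## 6 Conclusions

Beyond the range $k\le\sharp\Sigma_+$, the smallest characteristic sets are governed by the ranks of the symbols through the function $\gamma$. The reason is that $k$ patterns block at most $k$ changes of an uncovered forest, even when they have repeated variables. Our bounds determine the exponential growth rates but leave polynomial factors open. For $n\ge2k$, the gap in cardinality is a factor $O(k)$. The same gap separates the bounds of [10] for $k$-independent families, which are formed by the root labels of a $k$-test set when $s=2$.

## References

1. Alon, N., Füredi, Z.: Covering the Cube by Affine Hyperplanes. European Journal of Combinatorics 14, 79–83 (1993)
2. Arimura, H., Ishizaka, H., Shinohara, T.: Learning Unions of Tree Patterns Using Queries. Theoretical Computer Science 185, 47–62 (1997)
3. Arimura, H., Shinohara, T., Otsuki, S.: A Polynomial Time Algorithm for Finding Finite Unions of Tree Pattern Languages. In: NIL 1991. LNCS, vol. 659, pp. 118–131. Springer (1993)
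4. Bosek, B., Grytczuk, J., Gutowski, G., Serra, O., Zając, M.: Graph Polynomials and Group Coloring of Graphs. arXiv:2012.03230 (2020)
5. Duchon, P., Flajolet, P., Louchard, G., Schaeffer, G.: Boltzmann Samplers for the Random Generation of Combinatorial Structures. Combinatorics, Probability and Computing 13, 577–625 (2004)
6. Dvoretzky, A., Motzkin, T.: A Problem of Arrangements. Duke Mathematical Journal 14, 305–313 (1947)
7. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley (1971)
8. de la Higuera, C.: Characteristic Sets for Polynomial Grammatical Inference. Machine Learning 27, 125–138 (1997)
9. Kameda, Y., Tokunaga, H., Yamamoto, A.: Learning Bounded Unions of Noetherian Closed Set Systems Via Characteristic Sets. In: ICGI 2008. LNAI, vol. 5278, pp. 98–110. Springer (2008)
10. Kleitman, D.J., Spencer, J.: Families of $k$-Independent Sets. Discrete Mathematics 6, 255–262 (1973)
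11. Kobayashi, S.: Approximate Identification, Finite Elasticity and Lattice Structure of Hypothesis Space. Technical Report, University of Electro-Communications (1996)
12. Lassez, J.-L., Marriott, K.: Explicit Representation of Terms Defined by Counter Examples. Journal of Automated Reasoning 3, 301–317 (1987)
13. Ng, Y.K., Shinohara, T.: Characteristic Sets for Inferring the Unions of the Tree Pattern Languages by the Most Fitting Hypotheses. In: ICGI 2006. LNAI, vol. 4201. Springer (2006). doi:10.1007/11872436_25
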